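# Remarks on the disc cut-off in the normal matrix model of colored triangulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaska and Rühl read the formal two-matrix integral for three-colored triangulations as a normal matrix integral over a disc centred at the origin. We give the white vertices small weights that depend on their degrees, and keep constant weights $q,z>0$ for the other two colors. We find a coupling $t_*$ strictly below the critical coupling $t_c$ such that, for $t_*<t<t_c$, no radius gives the planar free energy for all small nonnegative white weights. For $q>z$ this threshold is exact: if $t<t_*$, some radius works for all sufficiently small real white weights.

## 1. THE MODEL

Di Francesco, Eynard and Guitter [1] use a formal two-matrix integral to count triangulations in which every triangle has a white, a black and a grey vertex. Balaska and Rühl [2] noticed that the formal rule for integrating monomials is a Gaussian integral over the complex plane. This led them to an integral over the eigenvalues of one normal matrix, cut off to a disc. We ask how far this proper integral reproduces the count at finite coupling.

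The observation of [2] does not depend on the potential. We apply it with a real weight $p_j$ for each white vertex of degree $2j$. Put $V(w)=\sum_{j\ge1}p_jw^j/j$, with $\|p\|=\sup|p_j|<\infty$, and
$$
I_N(V)=\int_{|w_i|\le R}|\Delta(w)|^2\prod_{i=1}^n e^{N[V(w_i)-q\log(1-\bar w_i)-|w_i|^2/t]}\,d^2w_i,\qquad Z_N=\frac{I_N(V)}{I_N(0)}. \tag{1}
$$
Here $\Delta$ is the Vandermonde determinant, $q,z,t>0$, and $n=zN$ runs through the integers. The integral of [2] has constant $p_j$ and $R=1$. Since $q>0$ makes the point $w=1$ singular, we allow any $R\in(0,1)$, and write $\eta=R^2$.

The planar free energy of the formal model is a sum over colored triangulations of the oriented sphere,
$$
f(V)=\sum_{\mathcal T}\frac{t^{\#\text{triangles}/2}\,q^{\#\text{black}}\,z^{\#\text{grey}}}{|\mathrm{Aut}\,\mathcal T|}\prod_{\text{white vertices}}p_{\deg/2}. \tag{2}
$$
The question is whether
$$
\lim_{N\to\infty}N^{-2}\log|Z_N|=f(V). \tag{3}
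$$
We assume throughout that
$$
t<t_c=(\sqrt q+\sqrt z)^{-2}. \tag{4}
$$
This $t_c$ is the critical coupling of [1] in the limit of vanishing white weight. Under (4) the series (2) converges absolutely for small $\|p\|$ (Section 2).

Let $x_\pm=t(\sqrt q\pm\sqrt z)^2$, so that $x_+<1$. Let $\nu$ be the Marchenko–Pastur measure of mass $z$ on $[0,x_+]$, defined by
$$
Y(x)=t\int\frac{d\nu(\xi)}{x-\xi}=\frac{x-t(q-z)-\sqrt{(x-x_-)(x-x_+)}}{2x}. \tag{5}
$$
The answer is governed by the function
$$
\Phi(x)=\frac\eta t-z-z\log\frac{\eta}{tz}+q\log\Big|1-\frac\eta x\Big|+u(x),\qquad u(x)=-\int\log\Big|1-\frac\xi x\Big|\,d\nu(\xi), \tag{6}
$$
and by the two numbers
$$
\eta_0=Y(1),\qquad \Phi_{\min}=\min_{|x|=1}\Phi(x). \tag{7}
$$
Our examples are nonnegative modulations of the constant weights of [1, 2]:
$$
p_j=p\,(1+\delta\,\mathrm{Re}\,a^{-j}),\qquad p>0,\quad 0<\delta\le1,\quad |a|>1, \tag{8}
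$$
with $p/z$ and $\delta$ rational. The value $a=\infty$ gives $p_j=p$.

**Theorem 1.** *Let $q,z>0$ and $t<t_c$, and fix $\eta$ and $\delta$.*

*(i) If $\eta<\eta_0$, then (3) fails for the weights (8) with $a=\infty$ and $p$ sufficiently small.*

*(ii) Let $\eta\ge\eta_0$ and $\Phi_{\min}<0$. Let $K$ be a closed disc in $\{|a|>1\}$ on which $\Phi<0$, and let $\varepsilon>0$. If $p$ is sufficiently small, the weights (8) satisfy*
$$
\limsup_{N\to\infty}N^{-2}\log|Z_N|\ \ge\ f(V)+\tfrac12\,p\,\delta\,|\Phi(a)|
$$
*for all $a\in K$ outside a set of area less than $\varepsilon$.*

**Theorem 2.** *Let $q>z$, $t<t_c$, $\eta>\eta_0$ and $\Phi_{\min}>0$. Then (3) holds for all real weights with $\|p\|$ sufficiently small.*

**Theorem 3.** *For all $q,z>0$ there is $t_*\in(0,t_c)$ with the following properties.*

*(i) For $t_*<t<t_c$, every radius falls under one of the two cases of Theorem 1.*

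*(ii) For $t<t_*$, some radius has $\eta>\eta_0$ and $\Phi_{\min}>0$. Theorem 2 applies to it if $q>z$.*

*(iii) Let $t<t_c$ be sufficiently close to $t_c$, and let $\varepsilon>0$. There is a single sequence (8), with $p,\delta<\varepsilon$, for which (2) converges while the radii satisfying (3) form a set of measure less than $\varepsilon$.*

The error in Theorem 1(ii) comes from the boundary of the disc and is excited by the complex singularities $a,\bar a$ of $V$. We do not treat other domains, the coupling $t=t_*$, or the borderline case $\eta\ge\eta_0$, $\Phi_{\min}=0$.

The formal equivalence of normal and two-matrix models is discussed in [3], and the difference between formal and convergent integrals in [4]. The closest rigorous result known to us is that of Elbau and Felder [5]. They justify the cut-off for small couplings when the two potentials are conjugate polynomials, so that the integrand is positive. Small couplings in hermitean models are treated in [6], and positive character expansions in [7]. Particular polynomial models are followed to criticality in [8, 9], with contours to infinity in place of a cut-off. The integrand of (1) is complex. We know of no earlier threshold for such a cut-off integral, nor of a proof that every disc fails inside the domain of convergence of a planar series with nonnegative weights.

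## 2. THE PLANAR SERIES AND THE FUNCTION Φ

Removing the white vertices of a triangulation leaves a bipartite map with weight $p_j$ per face of degree $2j$. Put $\mu_0=z$ and $\mu_j=j\,\partial f/\partial p_j$. Tutte's deletion of the root edge gives
$$
\mu_{j+1}=t\Big[\sum_{i=0}^j\mu_i\mu_{j-i}+(q-z)\mu_j+\sum_{i\ge1}p_i\mu_{i+j}\Big],\qquad j\ge0. \tag{9}
$$
For $V=0$ this is solved by the moments of $\nu$, because
$$
x=\chi(Y(x)),\qquad \chi(y)=t\Big(\frac zy+\frac q{1-y}\Big). \tag{10}
$$

To prove convergence we may take $q\ge z$, since (2) is symmetric in $q$ and $z$, and we may replace each $p_j$ by $\|p\|$. Fix $X\in(x_+,1)$ and put $|\mu|=\sum_j|\mu_j|X^{-j-1}$. Iterating (9) from $(z,0,0,\dots)$ shows that $|\mu|$ is at most the smallest positive root $M$ of
$$
M=\frac zX+t\Big[M^2+\Big(\frac{q-z}X+\frac{\|p\|}{1-X}\Big)M\Big]. \tag{11}
$$
For $\|p\|=0$ this root is $Y(X)/t$. It is simple, since
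$$
2Y(x)+\frac{t(q-z)}x-1=-\frac{\sqrt{(x-x_-)(x-x_+)}}x<0\qquad(x>x_+). \tag{12}
$$
It therefore persists for small $\|p\|$. So (2) converges absolutely, and
$$
f(V)=\int V\,d\nu+O(\|p\|^2). \tag{13}
$$

We return to arbitrary $q,z>0$ and introduce
$$
\phi(x,s)=z\log|s|-q\log|1-s/x|-\mathrm{Re}\,s/t,\qquad \omega=\frac{Y}{1-Y}. \tag{14}
$$
By (10), $s=xY(x)$ is a critical point of $\phi(x,\cdot)$. Also $xY/t=z+q\omega$ and $x=t(q+z+q\omega+z/\omega)$. The functions $u(x)$ and $\phi(x,xY(x))$ are locally real parts of holomorphic functions, and $x\partial_x$ applied to either gives $-q\omega$. Comparing them at infinity, we get
$$
\phi(x,xY(x))=u(x)+z\log(tz)-z,\qquad \Phi(x)=\phi(x,xY(x))-\phi(x,\eta). \tag{15}
$$
Likewise $\Phi=\mathrm{Re}\,\hat\Phi$ locally, where
$$
x\hat\Phi'(x)=q\Big(\frac\eta{x-\eta}-\omega(x)\Big). \tag{16}
$$

On $(0,1)$ the function $\chi$ is strictly convex, with minimum $x_+$ at $y_c=\sqrt z/(\sqrt q+\sqrt z)$. The function $Y$ inverts its decreasing branch. Since $\partial_s\phi(1,s)=(\chi(s)-1)/t$, the function $\phi(1,\cdot)$ increases strictly on $(0,\eta_0]$ and has a local maximum at $\eta_0$. By (5), $xY(x)$ decreases strictly from $\eta_0$ to $tz$ on $[1,\infty]$.

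Let $\Omega$ be the Riemann sphere with $[0,\eta]$ removed.

**Lemma 1.** *The open set $U=\{x\in\Omega:\Phi(x)<0\}$ is connected and contains a real point $a_0>\eta$.*

*Proof.* The function $\Phi$ is harmonic in the upper half-plane. It is continuous on the closure, with values in $[-\infty,\infty]$, and $\Phi(\eta)=-\infty$. Take a component of $U\cap\{\mathrm{Im}\,x>0\}$. The minimum of $\Phi$ on its closure is negative and is attained at some $x_1\in\mathbb R\cup\{\infty\}$. The component contains a half-disc at $x_1$, so $x_1$ is a local minimum of $\Phi$ on the real line.

For $x<0$, the point $xY(x)>0$ is the only critical point of $\phi(x,\cdot)$ on $(0,\infty)$, and it is a maximum. Thus $\Phi\ge0$ on $[-\infty,0]$ by (15), and $0<x_1<\infty$.

Suppose that $x_1\ne\eta$. On $(x_-,x_+)$ we have $\mathrm{Re}\,\omega=(x/t-q-z)/2q$. By (16), $x\Phi'(x)$ decreases strictly there on each side of $\eta$, which excludes a local minimum. At all other positive points $\omega$ is real. Then $\Phi'(x_1)=0$ means $Y(x_1)=\eta/x_1$, and (15) gives $\Phi(x_1)=0$, a contradiction.

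So $x_1=\eta$, and there is only one component. It is joined to its mirror image across the real axis just to the right of $\eta$. ∎

## 3. THE INVERSE DETERMINANTS

Put $B=Nq$, $c_h=(B)_h/h!$ and $m_h=\int_0^\eta s^he^{-Ns/t}ds$. For $k\le n$, let $D(a_1,\dots,a_k)$ be the value of $Z_N$ when $e^{NV(w)}=\prod_i(1-\zeta_iw)^{-1}$, where $\zeta_i=1/a_i$. The Cauchy identity and the orthogonality of monomials on the disc give the familiar Schur expansion [1, 10]
$$
D=\sum_{\ell(\lambda)\le k}s_\lambda(\zeta)\,s_\lambda[B]\prod_{i=1}^k\frac{m_{\lambda_i+n-i}}{m_{n-i}}. \tag{17}
$$
Here, by [11],
$$
s_\lambda[B]=\det(c_{\lambda_i-i+j})=\prod_{i=1}^k\frac{(B-i+1)_{\lambda_i}}{(\lambda_i+k-i)!}\prod_{i<j\le k}(\lambda_i-\lambda_j+j-i). \tag{18}
$$
The series (17) converges for $|a_i|>\eta$. The Cauchy–Binet formula turns it into a case of the known determinant formula for inverse characteristic polynomials [12]:
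$$
D=\frac{\det\big[\zeta_i^{\,k-j}Q_{n-j}(a_i)\big]_{i,j\le k}}{\prod_{i<j}(\zeta_i-\zeta_j)}, \tag{19}
$$
$$
Q_l(a)=\sum_{h\ge0}c_h\frac{m_{l+h}}{m_l}\,a^{-h}=\frac1{m_l}\int_0^\eta s^l(1-s/a)^{-B}e^{-Ns/t}\,ds. \tag{20}
$$
In particular $D$ extends holomorphically to $\Omega^k$.

In the rest of this section $N\to\infty$, $k\ge1$ and $k/N\to0$. Define
$$
\phi_*=\max_{0<s\le\eta}\phi(\infty,s),\qquad\beta(a)=\max_{0<s\le\eta}\phi(a,s)-\phi_*,\qquad\gamma(a)=\phi(a,\eta)-\phi_*. \tag{21}
$$
On $\Omega$, the function $\beta$ is continuous, $\gamma$ is harmonic, and $\gamma\le\beta$. We have $\beta(\infty)=0$. If $\eta\ge tz$, then $\gamma=u-\Phi$ by (15).

**Lemma 2.** *Uniformly for $n-k\le l\le n$ and locally uniformly in $a$, the quantity $N^{-1}\log|Q_l(a)|$ is at most $\beta(a)+o(1)$ on $\Omega$, and at most $\gamma(a)+o(1)$ on $U$.*

*Proof.* Laplace's method gives $N^{-1}\log m_l\to\phi_*$. The first bound follows by taking absolute values in (20).

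For the second, fix $a\in U$ with $\mathrm{Im}\,a>0$ and substitute $s=ay$. Then $y$ runs from $0$ to $\eta/a$ in the lower half-plane $\mathbb H_-$. The function $\psi(y)=\phi(a,ay)$ is harmonic on $\mathbb H_-$. It has a saddle at $y_0=Y(a)\in\mathbb H_-$, and $\psi(y_0)<\psi(\eta/a)$ by (15). Its downward derivative at $y=\alpha-i\tau$ is
$$
\partial_\tau\psi=\tau\Big(\frac z{|y|^2}-\frac q{|1-y|^2}\Big)-\frac{\mathrm{Im}\,a}t. \tag{22}
$$

Consider the components of $\{\psi<c\}$ in $\mathbb H_-$. Exactly one is adjacent to $0$. Exactly one is unbounded: for large $|y|$, $\psi$ decreases to $-\infty$ along downward rays, and two such rays can be joined far below the axis. There are no others. On the closure of any other component, $\psi$ would have its minimum on the real axis, where (22) is negative.

Take $c=\psi(y_0)$. The two descending sectors at $y_0$ lie in different components. Otherwise a closed curve on which $\psi\le c$ would enclose an ascending sector, against the maximum principle. These two components are therefore the one at $0$ and the unbounded one. They merge for $c>\psi(y_0)$, and $\{\psi<c\}$ is then connected.

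So for any $\varepsilon>0$ we can move the path of integration into $\{\psi<\psi(\eta/a)+\varepsilon\}$. This proves the second bound at $a$, and by conjugation at every non-real point of $U$. The functions $\max_lN^{-1}\log|Q_l|$ are subharmonic and locally uniformly bounded above. Hartogs' lemma, which needs the pointwise bound only almost everywhere, makes the bound locally uniform. ∎

**Lemma 3.** *(i) If the $a_i$ lie in a fixed compact subset of $\Omega$, then*
$$
\log|D|\le N\sum_i\beta(a_i)+o(Nk).
$$
*For those $a_i$ that lie in a fixed compact subset of $U$, we may replace $\beta(a_i)$ by $\gamma(a_i)$.*

*(ii) If the $a_i$ belong to a fixed finite subset of $(\eta,\infty]$, then $\log D\ge N\sum_i\beta(a_i)-o(Nk)$.*

*Proof.* (i) The value $\log|D|$ is at most its mean over the torus $|\zeta_i'-\zeta_i|=\varrho$. The mean of each $\log|\zeta_i'-\zeta_j'|$ is at least $\log\varrho$. Expand the determinant in (19) and apply Lemma 2. This gives the stated bound with an error
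$$
Nk\,(\varepsilon(\varrho)+o(1))+k^2\,(C+\log(1/\varrho)),
$$
where $\varepsilon(\varrho)\to0$ by the continuity of $\beta$ and $\gamma$. Let $k/N\to0$ first, and then $\varrho\to0$.

(ii) For $a>\eta$, Laplace's method gives $Q_n(a)=e^{N\beta(a)+o(N)}$. The terms of the series (20) are nonnegative, and consecutive terms have ratio at most $(B+h)\eta/((h+1)a)$. Hence a single term, of index $h(a)\le CN$, is at least $e^{N\beta(a)-o(N)}$.

All terms of (17) are nonnegative, since $B>k$. We keep only the partition $\lambda$ whose parts are the numbers $h(a_i)$. For it, $s_\lambda(\zeta)\ge\prod_i\zeta_i^{h(a_i)}$. Also $m_{\lambda_i+n-i}\ge m_{\lambda_i+n}$ and $m_{n-i}=m_ne^{o(N)}$. Finally, (18) gives
$$
s_\lambda[B]\ge\prod_ic_{\lambda_i}\Big(1-\frac kB\Big)^{\lambda_i}\binom{\lambda_i+k}k^{-1}=e^{-o(Nk)}\prod_ic_{\lambda_i}. \tag{23}
$$
Multiplying these bounds proves the claim. ∎

## 4. THE COUNTEREXAMPLE

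Lemma 3(ii) bounds $D$ from below where (17) has no cancellations. We carry this bound to complex points by subharmonicity, in the spirit of Herman [13]. We use a standard estimate.

**Lemma 4.** *Let $O$ be a domain in the sphere that contains a closed disc $K\subset\mathbb C$ and its mirror image, and let $b\in O\times O$. There is a constant $C$ such that every plurisubharmonic $g\le0$ on $O\times O$ satisfies*
$$
\int_K|g(a,\bar a)|\,d^2a\le C\,|g(b)|.
$$

*Proof.* The sub-mean inequality bounds the integral of $|g|$ over a ball centred at $b$ by $C|g(b)|$. Any smaller ball inside it then contains a point where $|g|\le C'|g(b)|$. A chain of balls thus bounds the integral of $|g|$ over each compact subset of $O\times O$.

In the complex coordinates $(\alpha_1,\alpha_2)$ given by $a_{1,2}=\alpha_1\pm i\alpha_2$, the set $a_2=\bar a_1$ is $\mathbb R^2$. Apply the Poisson inequality on a small upper half-disc in each coordinate, and drop the arcs, on which $g\le0$. This bounds the integral of $|g|$ over a small real square by $C|g(\alpha_1,\alpha_2)|$, for all $(\alpha_1,\alpha_2)$ in a nearby ball. Average over this ball and cover $K$ by finitely many squares. ∎

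For the weights (8),
$$
e^{NV(w)}=(1-w)^{-Np}\,(1-w/a)^{-Np\delta/2}\,(1-w/\bar a)^{-Np\delta/2}.
$$
We restrict $n$ to the arithmetic progression on which the exponents are integers. Then $Z_N$ is a value of $D$ with $k=Np(1+\delta)$. Section 3 applies as $p\to0$, uniformly over these $N$, because $N\ge1/p$. Put
$$
\mathcal E(a)=\frac1p\Big(N^{-2}\log|Z_N|-f(V)\Big),\qquad\sigma=\beta(1)-u(1). \tag{24}
$$
Let $K$ be a closed disc in $\{|a|>1\}$. We claim that, as $p\to0$ with $\delta$ fixed,
$$
\mathcal E(\infty)\to\sigma,\qquad\limsup\int_K|\mathcal E-\sigma|\,d^2a\le C\delta, \tag{25}
$$
where $C$ does not depend on $\delta$, and
$$
\int_K|\mathcal E-\sigma+\delta\Phi|\,d^2a\to0\qquad\text{if }\eta\ge tz\text{ and }K\subset U. \tag{26}
$$

By (13), $f(V)/p=u(1)+\delta u(a)+O(p)$ uniformly in $a$. Replace $a,\bar a$ by independent variables $a_1,a_2$, and let $G(a_1,a_2)=(pN^2)^{-1}\log|D|$. This function is plurisubharmonic on $\Omega^2$.

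Lemma 3 gives $G(\infty,\infty)\to\beta(1)$, which is the first part of (25). On $O\times O$ with $O=\{|a|>R\}\cup\{\infty\}$, it gives $G\le\beta(1)+\delta\sup_O\beta+o(1)$. Subtract the right side from $G$ and apply Lemma 4 with $b=(\infty,\infty)$. This proves the second part.

For (26), Lemma 1 provides a domain $O$, relatively compact in $U$, that contains $K$, its mirror image and $a_0$. By Lemma 3(i), the plurisubharmonic function
$$
G(a_1,a_2)-\beta(1)-\tfrac\delta2\big(\gamma(a_1)+\gamma(a_2)\big)
$$
is at most $o(1)$ on $O\times O$. By Lemma 3(ii) and $\beta\ge\gamma$, it is at least $-o(1)$ at $(a_0,a_0)$. Lemma 4 shows that its restriction to $a_2=\bar a_1$ tends to $0$ in $L^1(K)$. Since $\gamma=u-\Phi$, this is (26).

The sign of $\sigma$ is given by
$$
\sigma<0\quad\text{if }\eta<\eta_0,\qquad\sigma\ge\max(0,-\Phi(1))\quad\text{if }\eta\ge\eta_0. \tag{27}
$$
Indeed, for $\eta\ge tz$, equation (15) gives $\sigma=\max_{s\le\eta}\phi(1,s)-\phi(1,\eta_0)$, and $\phi(1,\cdot)$ increases strictly up to $\eta_0$. For $\eta\le tz$ we have $\beta(1)=-q\log(1-\eta)$, which is at most its value at $\eta=tz$.

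*Proof of Theorem 1.* Part (i) follows from (25) and (27). For part (ii), (26) and Fatou's lemma show that $\int_K\liminf_N|\mathcal E-\sigma+\delta\Phi|\,d^2a$ tends to $0$ with $p$. So for small $p$ the integrand is at most $\frac12\delta\min_K|\Phi|$ outside a set of area less than $\varepsilon$. There $\limsup_N\mathcal E(a)\ge\frac12\delta|\Phi(a)|$, because $\sigma\ge0$. ∎

For every $t<t_c$ we have $\sigma=0$ on an interval of $\eta$ starting at $\eta_0$. For these radii the constant weights show no error of order $p$, and the error in Theorem 1(ii) is caused by the modulation.

## 5. THE GOOD RADII

We now prove Theorem 2 by comparing (1) with a Laguerre ensemble. That the *formal* model reduces to a hermitean one-matrix model is known; see [14].

Let $q>z$. Choose $X$ with $\max(x_+,R)<X<1$ so close to $1$ that
$$
\kappa=\min_{|x|=X}\Phi(x)>0,\qquad r=\eta/X>Y(X).
$$
Put $v=\max_{|x|\le X}|V(x)|$. This is $O(\|p\|)$. All integrals $\oint$ run over $|x|=X$.

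**Two pairings.** Let $\mathcal P$ be the space of polynomials of degree less than $n$. For $G\in\mathcal P$, write $\tilde G(y)=G(y)(1-y)^{-B}=\sum\tilde G_hy^h$. For $F=\sum F_hx^h$, put
$$
\langle F,G\rangle_R=\sum_hF_h\tilde G_h\,m_h,\qquad\langle F,G\rangle=\sum_hF_h\tilde G_h\,h!\,(t/N)^{h+1}. \tag{28}
$$
The first pairing is the disc integral and is defined for $F$ holomorphic on $|x|\le X$. The second is the formal integral and is defined for polynomial $F$. Euler's integral gives
$$
\langle F,G\rangle=\int_0^\infty F\hat G\,L\,d\xi,\qquad L(\xi)=\xi^{B-n}e^{-N\xi/t}. \tag{29}
$$
Here $G\mapsto\hat G$ is a linear bijection of $\mathcal P$ that sends $(1-y)^l$ to a positive multiple of $\xi^{n-1-l}$.

Define $TF,SF\in\mathcal P$ by requiring, for all $G\in\mathcal P$,
$$
\langle TF,G\rangle=\langle F,G\rangle_R,\qquad\langle SF,G\rangle=\int_0^XF\hat G\,L\,d\xi.
$$
Andréief's identity gives, with determinants taken on $\mathcal P$,
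$$
Z_N=\frac{\det(Te^{NV})}{\det T},\qquad\det(Se^{NV})=\text{const}\cdot\int_{[0,X]^n}\Delta(\xi)^2\prod_ie^{NV(\xi_i)}L(\xi_i)\,d\xi_i. \tag{30}
$$

**Laguerre polynomials.** Let $P$ be the orthonormal polynomial of degree $n$ for $L$, and let $\|\cdot\|_L$ be the norm of $L^2(L\,d\xi)$. The $n\times n$ Jacobi matrix $J$ has diagonal entries in $[0,t(q+z)]$ and off-diagonal entries in $[0,t\sqrt{qz}]$. So the zeros of $P$ lie in $[0,x_+]$. Their counting measure, divided by $N$, tends weakly to $\nu$ [15].

Fix $\xi_0\in(x_+,X)$. By the three-term recurrence, the vector of the first $n$ orthonormal polynomials equals $t\sqrt{qz}\,P(x)(x-J)^{-1}e_n$. Hence
$$
|G(x)|\le C\,|P(x)|\,\|G\|_L\qquad(G\in\mathcal P,\ |x|\ge\xi_0). \tag{31}
$$
On $(x_+,\infty)$ the function $(t/N)(\log(P^2L))'$ is decreasing and tends to the negative expression (12). Together with $\int P^2L=1$, this gives for large $N$
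$$
P(\xi)^2L(\xi)\le e^{-cN\xi}\quad(\xi\ge\xi_0),\qquad\int_0^X|G|^2L\ge\tfrac12\|G\|_L^2\quad(G\in\mathcal P). \tag{32}
$$
The second inequality follows from the first and (31).

Define polynomials $A_l$ by $\sum_lA_l(x)y^l=(N/t)\,e^{Nxy/t}(1-y)^B$. Then $\langle A_l,y^{l'}\rangle=\delta_{ll'}$ and $A_l'=(N/t)A_{l-1}$. Thus $A_n$ is a multiple of $P$, and the zeros of $A_0,\dots,A_n$ interlace. For $l\le n$ and $|x|=X$, it follows that
$$
\Big|\frac{A_{l-1}(x)}{A_l(x)}\Big|\le\frac tN\,\frac{P'(X)}{P(X)}\longrightarrow Y(X)<r.
$$
So on this circle, for large $N$,
$$
|A_l|\le r^{n-l}|A_n|,\qquad|A_n(x)|=X^ne^{-N\phi(x,xY(x))+o(N)}. \tag{33}
$$
The second formula uses (15) and the leading coefficient $(N/t)^{n+1}/n!$ of $A_n$.

We estimate operators in the norm $\|F\|_*^2=\oint|F/P|^2|dx|$.

**The difference $T-S$.** By (28) and (29), $\tilde G(y)=(N/t)\int_0^\infty e^{N\xi y/t}\hat GL\,d\xi$ for $\mathrm{Re}\,y<1$. Therefore, for $\mathrm{Im}\,x>0$,
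$$
\int_0^\infty\frac{\hat GL\,d\xi}{x-\xi}=\int_0^{-i\infty}\tilde G(y)e^{-Nxy/t}dy,\qquad\sum_h\frac{\tilde G_hm_h}{x^{h+1}}=\int_0^{\eta/x}\tilde G(y)e^{-Nxy/t}dy.
$$
The same holds with $+i\infty$ for $\mathrm{Im}\,x<0$. Multiply by $F(x)/2\pi i$ and integrate over the circle. The points $\xi>X$ drop out, and we obtain
$$
(T-S)F=-\sum_{l<n}\frac{A_l}{2\pi i}\oint F\epsilon_l\,dx,\qquad\epsilon_l(x)=\int_{\eta/x}^{\mp i\infty}y^l(1-y)^{-B}e^{-Nxy/t}dy. \tag{34}
$$

Let $\mathrm{Im}\,x>0$ and $\psi(y)=\phi(x,xy)$. Starting at $\eta/x$, we go radially outwards as long as $y$ lies in the disc $|y/(1-y)|<\sqrt{z/q}$, and then vertically downwards. Along this path $|y|\ge r$.

On the vertical part, (22) shows that $\psi$ decreases. On the radial part, put $\varrho=\min(|y|,y_c)$. Then $Y(X)<\varrho\le y_c$, so $\chi(\varrho)\le X$, and
$$
\frac{d\psi}{d\log|y|}=z+q\,\mathrm{Re}\frac y{1-y}-\frac{X|y|}t\le\frac{\varrho\chi(\varrho)-X|y|}t\le0.
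$$
Far out on the path, $\psi\le C-(q-z)\log|y|$. Hence $|\epsilon_l(x)|\le Cr^{l-n}X^{-n}e^{N\phi(x,\eta)}$, uniformly in $l$ and $x$. With (33) and (15) this yields
$$
\|T-S\|_*\le e^{-N\kappa+o(N)}. \tag{35}
$$

**The inverse of $Se^{NV}$.** This operator is positive definite on $\mathcal P$ for the inner product of $L^2(L\,d\xi)$. Let $F\in\mathcal P$ and $H=(Se^{NV})^{-1}F$.

Interpolation at the zeros of $P$ gives $e^{-NV}F=H_1+P\rho$, with $H_1\in\mathcal P$ and $\rho$ holomorphic on $|x|\le X$. The functions $H_1/P$ and $\rho$ are orthogonal on the circle. So $\|H_1\|_*$ and $\|P\rho\|_*$ are at most $e^{Nv}\|F\|_*$. The polynomial $H_2=H-H_1$ satisfies
$$
\int_0^Xe^{NV}|H_2|^2L=\int_0^Xe^{NV}P\rho\,\bar H_2L+\int_X^\infty F\bar H_2L. \tag{36}
$$

By Cauchy's formula, $|\rho|\le C\|P\rho\|_*$ on $[0,\xi_0]$. The Fejér–Riesz inequality, applied inside and outside the circle, gives $\int_0^X|\rho|^2\le C\|P\rho\|_*^2$ and $\int_X^\infty|F/P|^2\le C\|F\|_*^2$. With (32), the right side of (36) is thus at most $Ce^{2Nv}\|F\|_*\|H_2\|_L$. The left side is at least $\frac12e^{-Nv}\|H_2\|_L^2$. Since $\|H_2\|_*\le C\|H_2\|_L$ by (31), we get
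$$
\|(Se^{NV})^{-1}\|_*\le Ce^{3Nv}. \tag{37}
$$
For $4v<\kappa$, equations (30), (35) and (37) give
$$
Z_N=\frac{\det(Se^{NV})}{\det S}\,\big(1+O(e^{-cN})\big). \tag{38}
$$

**The planar limit.** The second integral in (30) is a real log-gas. By the standard theory [16], its one-point density divided by $N$ tends weakly to the unique measure $\nu_V$ of mass $z$ on $[0,X]$ that minimizes
$$
-\iint\log|\xi-\xi'|\,d\nu_V\,d\nu_V+\int\Big(\frac\xi t-(q-z)\log\xi-V\Big)d\nu_V.
$$
We have $\nu_0=\nu$. Lower semicontinuity and uniqueness give $\nu_V\to\nu$ as $v\to0$.

The one-point density at $\xi$ equals $e^{NV(\xi)}L(\xi)\max_{G\in\mathcal P}|G(\xi)|^2/\int_0^X|G|^2e^{NV}L$. By (31) and (32), it is at most $Ce^{2Nv-cN\xi_0}$ on $[\xi_0,X]$. So for small $v$ the measure $\nu_V$ is carried by $[0,\xi_0]$. The variations $\xi\mapsto\xi+\varepsilon\xi^{j+1}$ are then admissible. They show that the moments $\mu_j'$ of $\nu_V$ satisfy (9).

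Let $\mu$ be the series solution of Section 2. Subtracting the two systems gives
$$
|\mu-\mu'|\le t\Big[|\mu|+|\mu'|+\frac{q-z}X+\frac{\|p\|}{1-X}\Big]\,|\mu-\mu'|.
$$
As $\|p\|\to0$, both $|\mu|$ and $|\mu'|$ are at most $Y(X)/t+o(1)$. By (12) the factor is then less than $1$, so $\mu'=\mu$.

For $\lambda\in[0,1]$, the $\lambda$-derivative of $N^{-2}\log\det(Se^{N\lambda V})$ therefore tends boundedly to $\int V\,d\nu_{\lambda V}=\partial_\lambda f(\lambda V)$. Integrating in $\lambda$ and using (38) proves Theorem 2. ∎

## 6. THE THRESHOLD

It remains to prove Theorem 3. Let $t_*$ be the supremum of those $t<t_c$ for which some $\eta\in[\eta_0,1)$ has $\Phi_{\min}\ge0$. Part (i) is then immediate.

**Part (ii) and $t_*>0$.** The function $\Phi$ is harmonic and nonconstant on $|x|\ge1$, including infinity. If $tz<\eta\le\eta_0$, then $xY(x)=\eta$ for some $x\ge1$, and $\Phi(x)=0$ by (15). Hence
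$$
\eta>tz\ \text{ and }\ \Phi_{\min}>0\quad\Longrightarrow\quad\eta>\eta_0. \tag{39}
$$
For $\eta=2tz$ and $t\to0$ we have $\Phi_{\min}\to z(1-\log2)>0$. So $t_*>0$.

Replacing $(t,\eta)$ by $(\lambda t,\lambda\eta)$ replaces $\Phi(x)$ by $\Phi(x/\lambda)$. Suppose that $\eta\ge\eta_0$ and $\Phi_{\min}\ge0$. The minimum principle then makes the new $\Phi_{\min}$ strictly positive for every $\lambda\in(0,1)$. With (39) this proves (ii).

**The strict inequality $t_*<t_c$.** The function $\Phi$ and the number $\eta_0$ extend continuously to $t=t_c$. There $x_+=1$ and $\eta_0=y_c$, and $\phi(1,\cdot)$ increases strictly on all of $(0,1)$. So at $t=t_c$ the set
$$
\Lambda_t=\{\eta\ge\eta_0:\Phi(1)\ge0\}
$$
is the single point $y_c$. Since $\Phi(1)\to-\infty$ as $\eta\to1$, uniformly for $t$ near $t_c$, the sets $\Lambda_t$ shrink to this point as $t\uparrow t_c$.

Now take $t=t_c$ and $\eta=y_c$, and put $\omega_c=\sqrt{z/q}$. Then
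$$
x-1=\frac{tq\,(\omega_c-\omega)^2}{\omega},\qquad\frac\eta{x-\eta}=\omega_c+O(x-1).
$$
Since $\omega<\omega_c$ for $x>1$ and $\Phi(1)=0$, integration of (16) gives
$$
\Phi(x)=c\,\mathrm{Re}\,(x-1)^{3/2}+O(|x-1|^2),\qquad c>0. \tag{40}
$$
This is negative at $x=1+i\tau$ for small $\tau>0$, and such a point lies outside the unit circle.

By continuity there is a closed disc $K\subset\{|a|>1\}$ on which $\Phi<0$ for all $t$ near $t_c$ and all $\eta\in\Lambda_t$. For these $t$, every $\eta\ge\eta_0$ has either $\Phi(1)<0$ or $\Phi<0$ on $K$. In both cases $\Phi_{\min}<0$. Thus $t_*<t_c$.

**Part (iii).** Fix such a $t$. Let $\pi(R,\delta,p)$ be the area of the set of $a\in K$ for which (3) holds.

If $\sigma\ne0$, then (25) and Fatou's lemma give $\limsup_{p\to0}\pi\le C\delta/|\sigma|$. If $\sigma=0$, then $\eta\in\Lambda_t$ by (27), so $K\subset U$, and (26) gives $\lim_{p\to0}\pi=0$. Let $p$ and $\delta$ tend to zero along fixed admissible sequences. Since $\pi$ is bounded,
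$$
\lim_{\delta\to0}\ \limsup_{p\to0}\int_0^1\pi(R,\delta,p)\,dR=0.
$$
Choose $\delta,p<\varepsilon$ so that (2) converges and this integral is less than $\varepsilon$ times the area of $K$. By Fubini's theorem there is an $a\in K$ for which the radii satisfying (3) have measure less than $\varepsilon$. ∎
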